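# Lossy Clock Abstraction: Approximate Equilibria of Small Stochastic Games in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic game that lasts $H$ steps is solved by attaching the clock to the state and working backward through $H$ levels. Level-by-level abstraction shrinks the levels but keeps all of them. We show that the clock itself can be abstracted.

We consider general-sum games with time-invariant rules, and with rewards and final payoffs in $[0,1]$. For any fixed numbers of states and agents, our algorithm merges the $H$ levels into $\mathrm{poly}(\log H,\log(1/\theta),1/\epsilon)$ abstract levels. It solves a single one-shot game for each state at each abstract level. The output is a Markov strategy profile against which no agent can gain, in any subgame, more than an $\epsilon$ fraction of its payoff plus $\theta$. We assume no discounting, mixing, or public randomization.

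If the number of actions is also fixed, this is a fully polynomial approximation scheme with $H$ written in binary. In that case a second polynomial-time algorithm approximates the payoffs of *all* Markov subgame perfect equilibria. We also show that $\Omega(\log H)$ abstract levels can be necessary, even with three states.

**Keywords:** Game abstraction, stochastic games, finite horizon, backward induction, subgame perfect equilibrium

## 1. INTRODUCTION

Many strategic interactions unfold in a large number of small steps and end at a deadline. Auctions, negotiations and races are examples. Their equilibria are computed by backward induction, which solves a one-shot game for every state and every number of remaining steps [11]. A game with three states and a horizon of $2^{60}$ takes a few lines to describe, but it is far beyond this method.

The usual remedy for a large game is abstraction. Sandholm and Singh [18] gave the first lossy game abstraction algorithms with bounds on solution quality. They attach time to the states, obtain a layered graph, and merge states and actions within each level. Bounds have since been developed for extensive-form games [12, 13] and discounted zero-sum Markov games [9]. In the layered model, however, the abstract game still has $H$ levels. We ask whether the levels themselves can be merged.

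There are three reasons to expect that they cannot.

(i) Additive errors accumulate. The regret bound of [18] is cubic in the horizon. Even a linear bound would require errors of order $1/H$ per level in a game whose total payoffs are at most 1.

(ii) In general-sum games, backward induction need not converge [11, 22]. Equilibria also depend discontinuously on continuation values, so two nearly identical levels can be followed by very different ones.

(iii) With fixed numbers of states, agents and actions, backward induction can simulate an arbitrary polynomial-space computation (Proposition 2).

In this paper we prove that the levels can always be merged if the numbers of states and agents are fixed. Consider a game with $w$ states, $n$ agents, time-invariant rules, and rewards and final payoffs in $[0,1]$. Our main result, Theorem 2, finds an approximate subgame perfect equilibrium by solving

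$$\big(w+\log(H/\theta)\big)^{O(nw^2)}\,\epsilon^{-n(w-1)}$$

one-shot games with any solver. In every subgame, each agent's regret is at most $\epsilon$ times its payoff plus $\theta$. The guarantee is therefore meaningful whether payoffs grow with $H$, are earned only at the deadline, or come from rare events. With a fixed number of actions, Theorem 3 shows that the payoffs of every Markov subgame perfect equilibrium survive such compression, and it approximates all of them. To our knowledge, all earlier algorithms that cover this class of games take time at least linear in $H$.

The main idea is a different test of when two levels are alike. For each agent we sort the continuation values of the states. Two levels are alike if the orders agree and corresponding gaps have ratios close to one. We show that confusing such levels amounts to making small *relative* errors in the rewards and transition probabilities. This lets us reuse a whole stretch of backward induction after deforming it. We never compare the result with the trajectory of exact backward induction, so (ii) and (iii) do not arise.

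Long horizons have been studied mostly for one agent or for zero-sum games. Papadimitriou and Tsitsiklis [16] raised the complexity of Markov decision processes with a binary horizon, and Balaji et al. [2] proved the exact problem EXPTIME-complete. Tseng [21] obtained a logarithmic dependence on $H$ under stability assumptions. Chatterjee and Ibsen-Jensen [7] bounded the memory needed in turn-based zero-sum reachability games. Infinite-horizon values of zero-sum games can now be approximated in polynomial time [23].

For one fixed game, the bounded-variation arguments of [3, 14] give regret $o(H)$ as $H\to\infty$, by playing a suitable equilibrium for discount rate $1/k$ when $k$ steps remain. That says nothing when total payoffs are bounded, or when transitions of probability about $1/H$ matter.

Our proofs borrow two ideas. Recursive halving with stored results is the device of Gosper's Hashlife [8], which reuses only exact repetitions. To control relative errors we adapt the hybrid argument that Steinberger [20], following Brody and Verbin [5], developed for the coin problem.

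Section 2 shows that the clock cannot be dropped altogether, and Section 3 defines clock abstractions. Section 4 bounds the effect of relative errors, and Section 5 derives the regret bound. Section 6 gives the algorithms and hardness results. Section 7 concludes.

## 2. EXAMPLE OF A GAME THAT NEEDS LOGARITHMICALLY MANY LEVELS

**EXAMPLE 1.** In the Big Match [4], Agent 1 chooses STOP or CONTINUE, and Agent 2 chooses LEFT or RIGHT. CONTINUE pays Agent 1 a reward of 0 against LEFT and 1 against RIGHT. STOP pays 1 against LEFT and 0 against RIGHT, and leads to an absorbing state that repeats this reward at every remaining step. Agent 2 always receives 1 minus Agent 1's reward. With $k$ steps left, the value is $k/2$.

Consider a Markov profile in which both regrets are at most $k/10$ whenever $k\ge 10$ steps remain. Agent 1's strategy then guarantees at least $k/2-2k/10=0.3k$. Let $k\le H$ be a positive power of 1000. We claim that one of Agent 1's last $k$ stopping probabilities lies in $[0.1/k,\,30/k]$.

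Suppose not. Let Agent 2 play RIGHT at the first $k/10$ steps whose stopping probability exceeds $30/k$, and LEFT at all other steps. Agent 1 collects at most $k/10$ by continuing. It stops against LEFT with probability at most $0.1+(1-30/k)^{k/10}<0.15$. Its payoff is thus below $0.25k$, a contradiction.

These intervals are disjoint, so the profile uses at least $\lfloor\log_{1000}H\rfloor$ different mixed actions. □

The example also suggests what to merge. With $k$ steps left, the three states have values $0$, $k/2$ and $k$. Any two of these triples differ by at least 1, but their gaps take only $O(\log H)$ values up to a fixed relative error.

## 3. FRAMEWORK

### 3.1 Games and regret

A game has $n$ agents, a set $S$ of $w\ge2$ states, finite action sets, and a horizon $H\ge2$. Joint action $\mathbf a$ in state $s$ gives Agent $i$ the reward $R_i(s,\mathbf a)\in[0,1]$ and leads to state $y$ with probability $T(s,\mathbf a,y)$. If play ends in state $s$, Agent $i$ also receives the final payoff $F_i(s)\in[0,1]$. All data are rational. The *level* is the number of steps that remain.

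A *rule* $x$ assigns a profile $x(s)$ of mixed actions to each state. A *Markov profile* $\sigma$ assigns a rule to each level $1,\dots,H$.

Let $V_i^\sigma(s,k)$ be Agent $i$'s expected total payoff from state $s$ at level $k$. Let $V_i^*(s,k)$ be the most it can obtain there against $\sigma_{-i}$, using any history-dependent strategy. Agent $i$ faces a Markov decision process, so one pure Markov strategy attains $V_i^*$ everywhere.

**DEFINITION 1.** A Markov profile $\sigma$ is an *$(\epsilon,\theta)$-subgame perfect Nash equilibrium*, or $(\epsilon,\theta)$-SPNE, if
$$V_i^*(s,k)\le(1+\epsilon)V_i^\sigma(s,k)+\theta\qquad\text{for all } i,s,k.$$

### 3.2 Backups and distortions

A *table* $u$ contains a real number $u_i(s)$ for each agent and state. We use the maximum norm on tables. The *stage game* at $s$ with continuation $u$ has payoffs
$$Q_i(s,\mathbf a,u)=R_i(s,\mathbf a)+\sum_y T(s,\mathbf a,y)\,u_i(y),$$
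extended to mixed actions by expectation.

A triple $(u,x,u')$ is a *$\beta$-backup* if, for all $i$, $s$ and actions $a_i$,
$$|Q_i(s,x(s),u)-u'_i(s)|\le\beta,\qquad Q_i(s,\langle a_i,x_{-i}(s)\rangle,u)\le u'_i(s)+\beta.$$
A 0-backup is one step of backward induction.

A *$\delta$-distortion* $\phi$ consists of one map $\phi_i:\mathbb R\to\mathbb R$ per agent, with all difference quotients in $[e^{-\delta},e^\delta]$. It acts on tables by $\phi(u)_i(s)=\phi_i(u_i(s))$. Its inverse is also a $\delta$-distortion, and the parameters add under composition. A distortion can move values arbitrarily far, but it nearly preserves their differences.

### 3.3 Clock abstractions and lifting

**DEFINITION 2.** A *$(\delta,\beta)$-abstraction* of length $m$ from $v_0$ to $v_m$ consists of a set of $\beta$-backups, called *abstract levels*, a map $h$ from $\{1,\dots,m\}$ to that set, and tables $v_0,\dots,v_m$. For each $k$, writing $h(k)=(u,x,u')$, there must be a $\delta$-distortion $\phi$ with
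$$\|\phi(u)-v_{k-1}\|\le\beta,\qquad\|\phi(u')-v_k\|\le\beta.$$
The *lifted profile* uses the rule of $h(k)$ at level $k$.

The distortion may depend on $k$. The intermediate tables are needed only for the analysis, and our algorithms never list them.

The following operations are immediate from the definition.

**(A)** Two $(\delta,\beta)$-abstractions can be concatenated if the first ends at the table where the second starts.

**(B)** Applying one $\gamma$-distortion to all of $v_0,\dots,v_m$ gives a $(\delta+\gamma,e^\gamma\beta)$-abstraction with the same lifted profile. Moving each table by at most $\kappa$ then adds $\kappa$ to the second parameter.

## 4. EVALUATIONS WITH SMALL RELATIVE ERRORS ARE NEAR CORRECT

Two nonnegative numbers are *$\delta$-close* if each is at most $e^\delta$ times the other. We apply the term entrywise to vectors and matrices.

Time-homogeneous Markov chains are known to tolerate such errors at any time scale [6, 19]. Our chains are not homogeneous, because both the strategies and the errors change with the level. We use the interwoven hybrids of [20], and give a full proof because we need arbitrary transition probabilities and a multiplicative conclusion.

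A *chain* $P$ of length $m$ has finite layers $X_0,\dots,X_m$ with $|X_0|=1$, and stochastic matrices $P_t$ from $X_{t-1}$ to $X_t$. It has *width* at most $w$ if $|X_t|\le w$ for $0<t<m$. Write $P(E)$ for the probability of ending in $E\subseteq X_m$.

**LEMMA 1.** *Let $L\ge1$ and $\delta(150L)^{w-1}\le1/2$. Let $P$ and $P'$ be chains on the same layers, of length $m$ and width at most $w$, whose matrices are $\delta$-close. Then for every $E$,*
$$P'(E)\le e^{\delta(150L)^{w-1}}P(E)+8^w\,m\,e^{-L}.$$

**PROOF.** By induction on $w$.

**Base case.** If $w=1$, the final distribution is the single row of the last matrix, so $P'(E)\le e^\delta P(E)$.

Now let $w\ge2$. If $m\le2$, then $P'(E)\le e^{2\delta}P(E)$, so assume $m\ge3$. Pad each interior layer to size $w$ with unreachable states whose rows agree in the two chains. For $1<t<m$, define
$$c_t=\min_\pi\max_x\big(1-P_t(x,\pi(x))\big),$$
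where $\pi$ ranges over bijections from $X_{t-1}$ to $X_t$. Let $\pi_t$ attain the minimum.

Cut the steps $2,\dots,m-1$ into consecutive blocks, closing a block as soon as its sum of $c_t$ reaches $2L$. Call such blocks *full*. Only the last block can fail to be full, and every block has sum at most $3L$.

**Step 1: A full block almost always merges two states.** Number the states of $X_t$ from 1 to $w$. Draw $U_t$ uniformly from $[0,1]$, independently for each $t$. Let $f_t(x)$ be the $U_t$-quantile of row $x$ of $P_t$. Applying the random map $f_t$ simulates step $t$.

Each $f_t(x)$ is nondecreasing in $U_t$, so $\sum_x f_t(x)$ strictly increases whenever the map changes. All bijections have the same sum. Hence at most one bijection $\pi$ occurs, and its probability is at most $\min_xP_t(x,\pi(x))\le1-c_t$. For $P'_t$, the same argument gives the bound $1-e^{-\delta}c_t\le1-c_t/2$.

In either chain, the composed map of a full block is therefore injective with probability at most $e^{-L}$. Otherwise its image has at most $w-1$ states.

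**Step 2: The two chains nearly agree within a block.** Fix the state at the start of a block. Call a transition from $x$ to $y$ at step $t$ *unusual* if $y\ne\pi_t(x)$, and let $J$ count the unusual transitions in the block. In either chain,
$$\mathbb E\,2^J\le\prod_t(1+2c_t)\le e^{6L},\qquad\text{so}\qquad\Pr[J>11L]\le e^{6L}2^{-11L}\le e^{-L}.$$

Consider the logarithm of the ratio of a path's probabilities in the two chains. An unusual transition contributes at most $\delta$ in absolute value. Any other transition has $P$-probability $1-c$ with $c\le c_t$. If $c\ge1/2$, it contributes at most $\delta\le2\delta c_t$. If $c<1/2$, its two probabilities are at least $1/4$ and differ by at most $(e^\delta-1)c\le2\delta c_t$, so it contributes at most $8\delta c_t$.

The two probabilities of any path with $J\le11L$ are thus $35L\delta$-close. Conditioned on $J\le11L$, the two distributions of the state at the end of the block are $70L\delta$-close.

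**Step 3: Alternate blocks can be changed together.** Call the blocks of one parity *active* and the others *passive*. Let $G$ and $G'$ be chains that use $P$ and $P'$, respectively, in the active blocks. At each other step, let them both use $P_t$ or both use $P'_t$. Put $\tau=me^{-L}$ and $\gamma=70L\delta(150L)^{w-2}$.

Replace each active block by a single step with the conditioned distributions from Step 2. This changes each of $G(E)$ and $G'(E)$ by at most $\tau$.

Next, draw the maps of all full passive blocks in advance, using the same maps in both chains. With probability at least $1-\tau$, none is injective. Fix such maps, and record the state only at the start, after each full passive block, and at the end.

The recorded chains have width at most $w-1$ and length at most $m$. At most one active block lies between consecutive records, so their matrices are $70L\delta$-close. Apply the induction hypothesis and average over the maps. Since $e^\gamma\le2$, we obtain
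$$G'(E)\le e^\gamma\big(G(E)+\tau\big)+8^{w-1}\tau+2\tau\le e^\gamma G(E)+(8^{w-1}+4)\tau.$$

To pass from $P$ to $P'$, change the odd blocks, then the even blocks, and then the first and last steps. The last change costs a factor of at most $e^{2\delta}$. Since $2\gamma+2\delta\le\delta(150L)^{w-1}\le1/2$,
$$P'(E)\le e^{2\gamma+2\delta}P(E)+4(8^{w-1}+4)\tau.$$
Finally, $4(8^{w-1}+4)\le8^w$ for $w\ge2$. □

For the rest of the paper, fix $\theta\in(0,1)$ and put
$$L=\Big\lceil\log_2\frac{2\cdot8^w(H+1)^2}{\theta}\Big\rceil=O\big(w+\log(H/\theta)\big),\qquad\Lambda=(150L)^{w-1}.$$

**PROPOSITION 1.** *Consider two Markov reward processes on $S$ with the same start state and $k\le H$ steps. Their transition matrices and rewards, including final rewards, may depend on time and are $\delta$-close, where $\delta\Lambda\le1/2$. Suppose the rewards of the first lie in $[0,1]$. Then the expected totals $V$ and $V'$ satisfy*
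$$V'\le e^{2\delta\Lambda}V+\theta,\qquad V\le e^{2\delta\Lambda}V'+\theta.$$

**PROOF.** Let $r_t$ be the first process's reward function at time $t$. Apply Lemma 1 to the first $t$ steps and the event $\{r_t>z\}$, and integrate over $z\in[0,1]$. The expectation of $r_t$ in either process is then at most $e^{\delta\Lambda}$ times its expectation in the other, plus $8^wHe^{-L}$.

Sum over $t=0,\dots,k$. Exchanging the two reward functions costs a further factor $e^\delta\le\min(2,e^{\delta\Lambda})$. The total additive error is at most $2(H+1)8^wHe^{-L}\le\theta$. □

## 5. PROFILES LIFTED FROM A CLOCK ABSTRACTION HAVE BOUNDED REGRET

A nonlinear distortion changes an agent's attitude toward risk, so it can destroy the indifferences that support a mixed equilibrium. The key observation is that reweighting the transition probabilities undoes this change exactly. The weights may differ across agents and deviations, because we analyze one agent and one strategy at a time.

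**THEOREM 1.** *Consider a $(\delta,\beta)$-abstraction of length $H$ with $\|v_0-F\|\le\beta$, $\delta\Lambda\le1/8$ and $\beta\le\theta/(4H+1)$. Its lifted profile $\sigma$ satisfies, for all $i,s,k$,*
$$V_i^*(s,k)\le e^{4\delta\Lambda}\,v_{k,i}(s)+3\theta,\tag{1}$$
$$v_{k,i}(s)\le e^{4\delta\Lambda}\,V_i^\sigma(s,k)+2\theta.\tag{2}$$
*In particular, $\sigma$ is a $(16\delta\Lambda,7\theta)$-SPNE.*

**PROOF. Step 1: One level.** Fix $i$, $s$ and $k\ge1$. Let $h(k)=(u,x,u')$, with distortion $\phi$. Put $z=\phi_i(u'_i(s))$ and $z_y=\phi_i(u_i(y))$. There are numbers $\lambda_y\in[e^{-\delta},e^\delta]$ such that
$$u_i(y)-u'_i(s)=\lambda_y(z_y-z).$$

Take any mixed action of Agent $i$ against $x_{-i}(s)$. Let $r$ be its expected reward and $q$ its distribution of next states. Define
$$D=\sum_yq(y)\lambda_y,\qquad\tilde r=\frac rD,\qquad\tilde q(y)=\frac{q(y)\lambda_y}{D}.$$
Then $D\in[e^{-\delta},e^\delta]$, the vector $\tilde q$ is a probability distribution, and $(\tilde r,\tilde q)$ is $2\delta$-close to $(r,q)$. Moreover,
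$$\tilde r+\sum_y\tilde q(y)z_y-z=\frac1D\Big(r+\sum_yq(y)u_i(y)-u'_i(s)\Big).$$

By the definition of a backup, the right side is at most $2\beta$. For the prescribed action $x_i(s)$, it is also at least $-2\beta$. Replacing $z_y$ and $z$ by the corresponding entries of $v_{k-1}$ and $v_k$ costs another $2\beta$. Therefore
$$\tilde r+\sum_y\tilde q(y)\,v_{k-1,i}(y)-v_{k,i}(s)\le4\beta,\tag{3}$$
and for the prescribed action the left side is at least $-4\beta$.

**Step 2: Deviations.** Let Agent $i$ use a Markov best response. Reweight it as in Step 1 at every state and level, keeping the final payoff $F_i$. Let $\tilde V$ be the value of the resulting process. By (3) and induction on $k$,
$$\tilde V(s,k)\le v_{k,i}(s)+(4k+1)\beta\le v_{k,i}(s)+\theta.$$
Proposition 1, with $2\delta$ in place of $\delta$, gives $V_i^*\le e^{4\delta\Lambda}\tilde V+\theta$. Since $e^{4\delta\Lambda}\le2$, this proves (1).

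**Step 3: Prescribed play.** Reweight the process induced by $\sigma$ instead. The lower bound after (3) gives $v_{k,i}(s)\le\tilde V(s,k)+\theta$. Proposition 1 gives $\tilde V\le e^{4\delta\Lambda}V_i^\sigma+\theta$. This proves (2).

Together, (1) and (2) give $V_i^*\le e^{8\delta\Lambda}V_i^\sigma+7\theta$. Finally, $e^{8\delta\Lambda}\le1+16\delta\Lambda$. □

Since $V_i^\sigma\le V_i^*$, inequalities (1) and (2) also show that the tables estimate the true payoffs from both sides.

## 6. ABSTRACTION ALGORITHMS

Fix $\epsilon\in(0,1]$ and let $d=\lceil\log_2H\rceil$. Let $p$ be the least integer, and $\kappa$ the largest power of two, such that
$$2^{1-p}\le\frac{\epsilon}{16(4d+2)\Lambda},\qquad2(d+3)\kappa\le\frac{\theta}{4H+1}.$$
Put
$$\eta=\ln(1+2^{1-p}),\qquad\bar\delta=(4d+2)\eta,\qquad\bar\beta=2(d+3)\kappa.$$
Then $16\bar\delta\Lambda\le\epsilon$ and $e^{\bar\delta}\le2$.

A *grid table* has entries that are integer multiples of $\kappa$. We write $\lfloor v\rfloor_\kappa$ for rounding down to the grid. By Theorem 1, any $(\bar\delta,\bar\beta)$-abstraction of length $H$ that starts at $\lfloor F\rfloor_\kappa$ lifts to an $(\epsilon,7\theta)$-SPNE. The factor 7 can be removed by rescaling $\theta$.

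The *shape* $\hat v$ of a grid table $v$ is computed separately for each agent:

1. Sort the agent's $w$ entries.
2. Truncate each gap between consecutive entries to its $p$ leading binary digits.
3. Rebuild the entries from the truncated gaps, placing the smallest at zero.

Truncation shrinks a positive gap by a factor of at most $e^\eta$. Let $\psi_v$ be the piecewise linear map that takes $\hat v$ to $v$ and has slope 1 outside the range of $\hat v$. It is an $\eta$-distortion.

The *spread* of a table is the largest difference between two entries of the same agent. If the spread is at most $H+1$, each gap has $O(L)$ binary digits, so a truncated gap takes $O(L2^p)$ values. Since $2^p=O(L\Lambda/\epsilon)$, the number $K$ of shapes of such tables satisfies
$$K\le\Big(w!\cdot O(L2^p)^{w-1}\Big)^n\le L^{O(nw^2)}\,\epsilon^{-n(w-1)}.\tag{4}$$

### 6.1 Recursive abstraction algorithm

Algorithm 1 advances a table by $m$ levels. It does the work only once for each length and shape. On later calls it deforms the stored answer to fit the new input.

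**ALGORITHM 1:** ADVANCE$(m,v)$

1. Compute the shape $\hat v$ and the distortion $\psi_v$.
2. If there is no record for $(m,\hat v)$, create one as follows.
   - If $m=1$: for each state $s$, find a profile $x(s)$ with regret at most $\kappa$ in the stage game with continuation $\hat v$. Set $\mathrm{out}_i(s)=\lfloor Q_i(s,x(s),\hat v)\rfloor_\kappa$. Store $\mathrm{out}$ and $x$.
   - If $m>1$: set $u=\text{ADVANCE}(\lfloor m/2\rfloor,\hat v)$ and $\mathrm{out}=\text{ADVANCE}(\lceil m/2\rceil,u)$. Store $\mathrm{out}$ and pointers to the two records used.
3. Return $\lfloor\psi_v(\mathrm{out})\rfloor_\kappa$, with $\mathrm{out}$ read from the record for $(m,\hat v)$.

A record describes a sequence of $m$ rules, with its first pointer covering the lower levels. We run ADVANCE$(H,\lfloor F\rfloor_\kappa)$ and output the records.

**THEOREM 2.** *For every game of Section 3.1, Algorithm 1 outputs an $(\epsilon,7\theta)$-SPNE. It solves at most $L^{O(nw^2)}\epsilon^{-n(w-1)}$ stage games, each to an accuracy of $O(L)$ bits. Its remaining work is at most the same bound times a polynomial in the input length. The rule at any level can be read by following at most $\lceil\log_2H\rceil$ pointers.*

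**PROOF. Step 1: Correctness.** Put $\beta_0=2\kappa$ and $\beta_{j+1}=e^\eta\beta_j+\kappa$. We show by induction on $j$ that the following hold whenever $m\le2^j$.

(a) The record for $(m,\hat v)$ describes the lifted profile of a $(j\eta,\beta_j)$-abstraction from $\hat v$ to $\mathrm{out}$.

(b) For any call ADVANCE$(m,v)$, the same profile is lifted from a $((j+1)\eta,\beta_{j+1})$-abstraction from $v$ to the returned table.

For $m=1$, the triple $(\hat v,x,\mathrm{out})$ is a $2\kappa$-backup, which gives (a). For $m>1$, both recursive calls have length at most $2^{j-1}$. Their abstractions from (b) meet at $u$, so operation (A) gives (a).

To deduce (b) from (a), apply $\psi_v$ to all the tables and round them down, as in operation (B). The first table becomes $\lfloor\psi_v(\hat v)\rfloor_\kappa=v$, and the last becomes the returned table.

For the top call, $(d+1)\eta\le\bar\delta$ and $\beta_{d+1}\le e^{(d+1)\eta}(d+3)\kappa\le\bar\beta$. Theorem 1 now gives the equilibrium guarantee.

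**Step 2: The tables stay bounded.** We claim that ADVANCE$(m,v)$ returns entries in $[\min v_i,\ \max v_i+m]$ for each agent $i$.

The entries of $\mathrm{out}_i$ lie in $[0,\ \max\hat v_i+m]$. For $m=1$ this holds because rewards lie in $[0,1]$. For $m>1$ it follows by applying the claim to the two recursive calls. The map $\psi_v$ sends this interval onto the claimed one, and rounding down cannot cross the grid point $\min v_i$.

Also, $\hat v$ has no greater spread than $v$. It follows that the inequality $\mathrm{spread}(v)+m\le H+1$ passes from any call to both of its recursive calls. It holds for the top call, so it holds throughout. All table entries therefore have $O(L)$ bits.

**Step 3: Counting.** At recursion depth $j$, the length is $\lfloor H/2^j\rfloor$ or $\lceil H/2^j\rceil$. So there are at most $2(d+1)K$ records. Creating a record takes either two calls or $w$ stage games. At most $K$ records have length 1, and these are the abstract levels. The bounds follow from (4). □

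We use the following result of Renegar [17]. Consider a Boolean combination of a fixed number of rational polynomial inequalities, with fixed degree and a fixed number of variables, restricted to a given box. One can decide whether it has a solution, and approximate a solution to $b$ bits, in time polynomial in $b$ and the input length. This applies in particular to the equilibria of a stage game of fixed size.

**COROLLARY 1.** *Fix the numbers of states and agents. Suppose that the number of actions is also fixed, or that only one agent moves in each state. Then an $(\epsilon,\theta)$-SPNE can be computed in time polynomial in the size of the game, $\log H$, $\log(1/\theta)$ and $1/\epsilon$.*

#### 6.1.1 Comments on the algorithm

The algorithm does not need to solve the original game first. It also places no restriction on which equilibrium the stage solver selects.

The number of stage games solved does not depend on the number of actions. A stage may itself be a large imperfect-information game, whose actions are plans for one round, provided that only the public state affects later rounds. The guarantee then holds at the start of every round.

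### 6.2 Set-valued abstraction algorithm for all Markov equilibria

Algorithm 1 finds one equilibrium. One can also ask whether compressing the clock loses some equilibria, perhaps the best ones. We show that it loses no Markov equilibrium payoff. We work with sets of values, as in [1], but recurse on the two ends of a whole stretch of levels.

**THEOREM 3.** *Fix the numbers of states, agents and actions. In time polynomial in the size of the game, $\log H$, $\log(1/\theta)$ and $1/\epsilon$, one can compute a list of $(\epsilon,7\theta)$-SPNE with the following property. For every exact Markov SPNE $\sigma^\circ$, some listed profile $\sigma$ satisfies, for all $i$ and $s$,*
$$V_i^{\sigma^\circ}(s,H)\le(1+\epsilon)V_i^\sigma(s,H)+7\theta,\qquad V_i^\sigma(s,H)\le(1+\epsilon)V_i^{\sigma^\circ}(s,H)+7\theta.$$

**PROOF.** Define the shape and spread of a pair or triple of grid tables by sorting each agent's $2w$ or $3w$ entries together. We consider only shapes of spread at most $H+1$. As in (4), there are polynomially many, and they can be enumerated by choosing orders and gaps.

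Call two tuples of tables *$j$-similar* if a single $j\eta$-distortion takes one to the other. Equivalently, each agent's entries are ordered in the same way in both tuples, and corresponding gaps are $j\eta$-close. Since $e^\eta$ is rational, this is a Boolean combination of rational linear inequalities.

**Step 1: Construction.** For each length $m$ in the halving recursion for $H$, we compute a set $C_m$ of pair shapes.

A pair shape is in $C_1$ if it is 1-similar to $(u,u')$ for some $\kappa$-backup $(u,x,u')$ with table entries in $[0,H+1]$. This is decidable in polynomial time by [17]. We store a rational approximation of $x$ that is accurate enough to give a $2\kappa$-backup.

For $m>1$, a pair shape is in $C_m$ if there is a triple shape $(a,b,c)$ such that

- the pair is 2-similar to $(a,c)$,
- $(a,b)$ is 2-similar to a member of $C_{\lfloor m/2\rfloor}$, and
- $(b,c)$ is 2-similar to a member of $C_{\lceil m/2\rceil}$.

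We test this by enumeration and store pointers to the two members.

Finally, we consider each $(a,c)\in C_H$ for which some $\eta$-distortion $\psi$ takes $a$ to $\lfloor F\rfloor_\kappa$. We list the profile described by its pointers, together with the payoff estimate $\psi(c)$.

**Step 2: Every listed profile is an approximate equilibrium.** We claim that if $m\le2^j$, each member of $C_m$ consists of the two ends of a $((4j+1)\eta,\ 2\kappa e^{4j\eta})$-abstraction of length $m$.

This holds for $C_1$ by definition. For $m>1$, distort the two shorter abstractions so that their ends are $(a,b)$ and $(b,c)$. Concatenate them, and distort the result so that its ends are the given pair. By (A) and (B), the added distortion is $4\eta$, which proves the claim.

Applying $\psi$ gives a $(\bar\delta,\bar\beta)$-abstraction from $\lfloor F\rfloor_\kappa$ to $\psi(c)$. So Theorem 1 applies.

**Step 3: Every exact equilibrium is represented.** Let $v_k^\circ$ be the value table of $\sigma^\circ$ at level $k$, rounded down to the grid. Consecutive tables and the rule of $\sigma^\circ$ between them form a $\kappa$-backup. Hence the shape of $(v_k^\circ,v_{k+1}^\circ)$ is in $C_1$.

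By induction, the shape of $(v_k^\circ,v_{k+m}^\circ)$ is in $C_m$ whenever $k+m\le H$. The witness is the shape of $(v_k^\circ,v_{k+\lfloor m/2\rfloor}^\circ,v_{k+m}^\circ)$. Each pair within this witness is 1-similar to the corresponding original pair, and so 2-similar to that pair's shape.

The shape of $(v_0^\circ,v_H^\circ)$ therefore produces a listed profile $\sigma$. Its estimate is $\chi(v_H^\circ)$, for a $2\eta$-distortion $\chi$ that fixes $v_0^\circ$.

Let $\mu_i=\min_sv_{0,i}^\circ(s)$. Then $\chi_i(\mu_i)=\mu_i\ge0$. Since rewards are nonnegative, $v_{H,i}^\circ(s)\ge\mu_i$. Hence $\chi(v_H^\circ)$ is $2\eta$-close to $v_H^\circ$. Both inequalities now follow from (1) and (2), because $e^{2\eta+4\bar\delta\Lambda}\le e^{\epsilon/2}\le1+\epsilon$ and $\kappa\le\theta$. □

For example, fix a start state and choose the listed profile with the highest estimated social welfare. Its welfare is at least a $1-O(\epsilon)$ fraction of that of the best exact Markov SPNE, minus $O(n\theta)$.

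### 6.3 Discussion of problem complexity

Corollary 1 fixes the number of states, and its running time is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$. Two reductions of a standard kind explain these restrictions.

The *payoff problem* asks for a number within $1/4$ of $V_1^\sigma(s,H)$ for some $(\epsilon,\theta)$-SPNE $\sigma$. Here $H$ is given in binary, and Agent 1 receives only a final payoff. By (1) and (2), Algorithm 1 solves this problem when run with parameters smaller by a constant factor.

**PROPOSITION 2.** *The payoff problem is PSPACE-hard in each of the following cases.*

*(a) There are two agents, $\epsilon=\theta=1/20$, and the number of states is unbounded.*

*(b) The numbers of states, agents and actions are suitable constants, and $\epsilon$ and $\theta$ are given in binary.*

**PROOF.** (a) This follows the argument for one-letter alternating automata [10]. Given a Boolean circuit $f$ with equally many inputs and outputs, a string $z$, and $N$ in binary, finding the first bit of $f^N(z)$ is PSPACE-hard. By carrying each bit together with its negation, we may assume that $f$ consists of $D$ layers of AND and OR gates, each reading the previous layer. Identify its outputs with its inputs.

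The states are the gates. At an OR gate, Agent 1 chooses which of its inputs is the next state. At an AND gate, Agent 2 chooses. There are no rewards. At output gates $F_1$ is given by $z$, elsewhere $F_1=0$, and $F_2=1-F_1$.

The value of the first output gate at level $ND$ is the desired bit. Both regrets are at most $1/10$, so Agent 1's payoff is within $1/10$ of that bit.

(b) Fix a deterministic counter machine that decides a PSPACE-complete language in exponentially many steps, with its input encoded in the initial counter values. The usual simulation of a tape by counters provides one [15]. Each instruction has a source and a target control state, a test $c_j=0$ or $c_j\ge1$, and a vector of increments. Exactly one instruction is enabled at any time, and halting states loop.

The agents are Agent 1 and two agents $j^+$ and $j^-$ for each counter. The states are the control states, the instructions, and an absorbing sink. For now we allow payoffs of either sign. All payoffs not mentioned below are zero.

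- At a control state, Agent 1 moves to the sink or to an instruction with that target. In the second case, Agents $j^\pm$ receive $\pm$ that instruction's increment of $c_j$.
- At an instruction testing $c_j\ge1$, Agent $j^+$ either moves to its source or takes $1/2$ and moves to the sink. At an instruction testing $c_j=0$, Agent $j^-$ has the same choice with $-1/2$.
- At the initial control state, the final payoff is 1 for Agent 1 and $\pm$ the initial value of $c_j$ for Agents $j^\pm$.

In an exact equilibrium, the following hold by induction on $t$. At level $2t$, the control state reached after $t$ machine steps is worth 1 to Agent 1 and $\pm c_j$ to Agents $j^\pm$, where $c_j$ is the current counter value. At level $2t+1$, the enabled instruction has those same values. At these levels, all other control states and all other instructions, respectively, are worth 0 to Agent 1. Every choice on which these claims depend is strict by at least $1/2$.

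Let $H$ be twice the bound on the machine's running time. Let $B\ge1$ bound all total payoffs in absolute value, and suppose that all regrets are at most $\rho=1/(64BH)$.

If the claims hold to within $1/8$ at one level, then a wrong move at the next level costs its mover at least $1/4$. It therefore has probability at most $4\rho$, and the error grows by at most $8B\rho=1/(8H)$. So the claims hold to within $1/8$ at all levels. Agent 1's payoff at the accepting state at level $H$ then decides the language.

Finally, replace every reward and final payoff $r$ of Agents $j^\pm$ by $(r+B)/(2B)\in[0,1]$. This divides their regrets by $2B$. It suffices to take $\epsilon=\theta=\rho/(2B(H+2))$, which has polynomially many bits. □

## 7. CONCLUSIONS AND FUTURE RESEARCH

We showed that lossy abstraction can compress time in stochastic games. With fixed numbers of states and agents and fixed accuracy, polylogarithmically many abstract levels always suffice, and logarithmically many can be necessary. The abstraction can be built without visiting the original levels. With a fixed number of actions as well, the payoffs of all Markov subgame perfect equilibria can be approximated in polynomial time.

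Our bounds are worst-case bounds with large constants, and we have not tested the algorithms. We do not know whether the exponent of $\log H$ must grow with the number of states. Theorem 3 covers Markov equilibria only, and it would be valuable to extend it to history-dependent ones. It is also open whether the clock can be abstracted when private information persists from one round to the next.
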